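# The Limits of Pruning in Kemeny Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

George and Dimitrakakis elicit a Kemeny ranking of $k$ alternatives from $n$ voters by sampling pairwise comparisons until the confidence intervals are short. They shorten the intervals further by pruning with the triangle inequality. We determine, up to logarithmic factors, how much any form of pruning can save when $n\le k$ uniformly random voters are sampled without replacement.

To reach average interval length $\varepsilon\le 1/4$, the best pruning rule with the best adaptive strategy needs $\tilde\Theta(\min\{n^2k,\,k^2/\varepsilon^2\})$ samples, against $\tilde\Theta(\min\{nk^2,\,k^2/\varepsilon^2\})$ without pruning. The triangle inequality saves at most a constant factor once $n$ exceeds a constant multiple of $\log k$. Optimal pruning has an all-or-nothing threshold: with $nk/\mathrm{polylog}\,k$ queried pairs most intervals remain long, while $nk\,\mathrm{polylog}\,k$ pairs determine the whole preference matrix exactly.

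## 1 Introduction

When voters hold linear orders, the outcomes of some pairwise contests restrict the outcomes of others. An elicitation procedure can use these restrictions to avoid questions. George and Dimitrakakis [8] build this idea into a dueling bandit algorithm for Kemeny's rule. They keep a confidence interval for every pair of alternatives, discard values that violate the triangle inequality, and stop when the remaining intervals are short.

Their experiments with ten uniformly random voters show savings for sampling without replacement. They do not bound these savings, or those that stronger inequalities could bring. We give such bounds for the same distribution of voters.

### 1.1 Contributions and Related Work

Worst-case limits on computing voting rules from queries about few alternatives are studied in [9]. In the worst case pruning can fail completely (Example 1), so we ask what it achieves on typical profiles. Our lower bounds concern procedures that stop on the length of their intervals. The algorithms of [1, 2] find approximately optimal rankings with a nearly linear number of queries, but do not bound individual entries of the preference matrix. They are outside the scope of these lower bounds.

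**Contribution 1:** In Section 3 we prove a lower bound for every pruning rule and every adaptive strategy. We also show that linear inequalities save more than a constant factor only if they involve $\Omega(n/\log k)$ alternatives at once.

Farias, Jagabathula and Shah [5] bound unobserved choice probabilities by optimising over all distributions on rankings that fit the data. We use this optimisation as a pruning rule. Their recovery guarantee for comparison data, related to the one in [10], concerns the sparsest such distribution. It covers at most logarithmically many random rankings and requires generic weights. We need a guarantee for every distribution that fits the data, with equal weights and most comparisons missing.

**Contribution 2:** In Section 4 we show that comparisons with $n\,\mathrm{polylog}\,k$ fixed alternatives determine almost all other entries exactly. This holds for up to $k/\mathrm{polylog}\,k$ voters.

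Jamieson and Nowak [11] learn a single geometrically constrained ranking by asking only those comparisons that earlier answers leave open. The same principle applies here.

**Contribution 3:** In Section 5 we recover the preference matrix, and hence an exact Kemeny ranking, from $\tilde O(n^2k)$ samples. This matches the lower bound up to logarithmic factors.

The upper bound is asymptotic and counts samples only. Its power of $\log k$ is very large, and we do not claim that the pruning step runs in polynomial time.

## 2 Sampling and Pruning

There are $k$ alternatives and $n\le k$ voters, and $\ell=\ln k$. Asymptotic statements refer to $k\to\infty$, and $\tilde O,\tilde\Theta$ hide powers of $\ell$. Voter $v$ ranks alternative $a$ according to a score $x_a^v\in[0,1)$, with higher scores preferred. All scores are independent and uniform, so the ballots are independent uniform rankings. We write $x_a=(x_a^v)_{v\le n}$, and $\|t\|$ for the distance from a real number $t$ to the nearest integer.

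The entry $q_{ij}$ of the preference matrix $Q$ is the fraction of voters who prefer $i$ to $j$. We use three sets of matrices:

- $\mathcal P(k,n)$ contains the preference matrices of all profiles with $n$ voters.
- $\mathcal M(k)$, the linear ordering polytope, contains those of all probability distributions over rankings.
- $\mathcal M_r(k)$ contains the matrices whose principal $r\times r$ submatrices all lie in $\mathcal M(r)$.

A *sample* of a pair is the answer of a uniformly random voter who has not yet been asked about that pair. The voter's identity is not revealed. Fix $\delta\in(0,1/2]$. As in [8], after $1\le t\le n/2$ samples the confidence interval is centred at the sample mean and has radius
$$c_t=\sqrt{\frac{n-t+1}{2tn}\,\ln\frac{k(k-1)}{\delta}} .$$
For $t>n/2$ the radius is at most $c_t$, and it is zero for $t=n$. An unsampled pair has the interval $[0,1]$. Together the intervals form a box, which is *valid* if it contains $Q$.

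A *pruning rule* replaces the current box by a sub-box without discarding any matrix of $\mathcal P(k,n)$. It is *$r$-local* if it discards no matrix of $\mathcal M_r(k)$. The rule of [8] is 3-local. The *hull rule* returns the smallest sub-box that discards no matrix of $\mathcal M(k)$.

The *width* is the average length of the pruned intervals. A valid box of width $\varepsilon$ yields a ranking whose Kemeny score $\sum_{i\succ j}q_{ji}$ is within $\varepsilon\binom k2$ of the minimum [8, Lemma 5].

**Example 1.** Let $n$ be even, and let half of the voters reverse the ballot of the other half. All entries equal $1/2$. This ballot could have any given $i$ and $j$ adjacent, and each voter could then order them freely. So even if all other entries are known, $q_{ij}$ can be any multiple of $1/n$ in $[0,1]$.

**Example 2.** Let the ballots be random and $n\le(1-\gamma)\ell$ for a fixed $\gamma>0$. The triangle inequalities say that $1\le q_{ij}+q_{ja}+q_{ai}\le2$. Let $d_v$ be the fractional part of $x_i^v-x_j^v$. A third alternative $a$ attains the two bounds with probabilities $\prod_v d_v$ and $\prod_v(1-d_v)$. By Chebyshev's inequality for their logarithms, both exceed $k^{-1+\gamma/2}$ with probability $1-o(1)$. Hence the entries involving $k^{1-\gamma/4}$ fixed alternatives determine almost all others by triangle pruning.

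## 3 Lower Bounds for Pruning

Our lower bounds come from moving a single alternative on the ballots. This changes one chosen entry substantially and keeps many others fixed. Statements marked ★ are proved in the Supplementary Material.

**Lemma 1 (★).** Let $\beta=\sqrt{2\ell/n}$. With probability $1-O(1/k)$, all entries of $Q$ are within $\beta$ of $1/2$ and the following holds. Take any $i\ne j$ and any $Y\subseteq[k]\setminus\{i,j\}$, and put $\eta=4\sqrt{(|Y|+1)\ell/n}$. For every multiple $q$ of $1/n$ in $[\eta,1-\eta]$ there is $Q'\in\mathcal P(k,n)$ such that:

1. $q'_{ij}=q$;
2. $Q'$ agrees with $Q$ on all pairs not containing $i$, and on the pairs $\{i,a\}$ with $a\in Y$;
3. $|q'_{ia}-1/2|\le\beta$ for all $a\ne j$.

The lemma holds for all $Y$ simultaneously, so it does not matter how a strategy chooses its pairs.

**Proposition 1 (★).** There is a constant $c_0>0$ with the following property. Let $n\ge\ell/c_0$ and $0\le\varepsilon\le1/4$. With probability $1-o(1)$, every run that reaches width at most $\varepsilon$ from a valid box, under any strategy and pruning rule, has

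- (a) sampled at least $c_0nk/\ell$ distinct pairs;
- (b) taken at least $c_0\min\{n^2k/\ell,\ k^2\ell/\varepsilon^2\}$ samples;
- (c) taken at least $c_0\min\{nk^2,\ k^2\ell/\varepsilon^2\}$ samples, if the rule is $r$-local with $r\le c_0n/\ell$.

Uniform sampling without pruning takes $O(\min\{nk^2,k^2\ell/\varepsilon^2\})$ samples [8]. By part (c) and Example 2, the triangle inequality therefore stops giving more than constant-factor savings at $n=\Theta(\log k)$.

## 4 Pruning with the Linear Ordering Polytope

The next result shows that inequalities on $n\,\mathrm{polylog}\,k$ alternatives shrink most intervals to a point.

**Proposition 2 (★).** There are constants $C_0>C_1$ with the following property. Fix $S\subseteq[k]$ with $|S|\ge n\ell^{C_0}$. With probability $1-O(\ell^{-2})$, the following holds for all distinct $i,j\notin S$. If $Q'\in\mathcal M(k)$ agrees with $Q$ on all pairs in $S\cup\{i,j\}$ other than $\{i,j\}$, then
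$$|q'_{ij}-q_{ij}|\le\frac1n\,\#\Big\{v:\ \|x_i^v-x_j^v\|\le \frac{\ell^{C_1}}{|S|}\Big\}.$$

For a given pair, the right-hand side is zero with probability $1-o(1)$.

The proof uses a dual certificate, as is customary in compressed sensing. We construct a linear function of the known entries whose peaks lie at the $n$ ballots, viewed as cyclic orders.

For rankings far from all ballots, we use the cyclic analogue of Kendall's tau [6]. We show that the correlations of any ranking with the $n$ ballots sum to at most $1+o(1)$, with near equality only close to a ballot. This follows from the Lebedev–Milin inequality [4] and an argument in the style of Friedgut, Kalai and Naor [7].

Close to a ballot, we give large weight to pairs that are near each other on that ballot. We control the effect of the other voters by a pivoting decomposition, borrowing the pivot idea from [3]. Pairs that are near each other on two ballots receive weight zero, because swaps on the two ballots can cancel.

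## 5 Optimal Sample Complexity

### 5.1 Exact Elicitation

To *exhaust* a pair is to sample it $n$ times, which reveals its entry.

> **Algorithm 1: Elicitation by Doubling**
>
> 1. Let $S$ consist of the first $\min\{k,\lceil n\ell^{C_0}\rceil\}$ alternatives. Exhaust all pairs meeting $S$.
> 2. While $|S|<k$:
>    - Apply the hull rule.
>    - Replace $S$ by the first $\min\{k,2|S|\}$ alternatives.
>    - Exhaust every pair meeting $S$ whose pruned interval is not a point.
> 3. Return $Q$ and a Kemeny ranking of $Q$.

**Corollary 1.** Algorithm 1 is correct on every profile. With probability $1-o(1)$ it samples $\tilde O(nk)$ distinct pairs and takes $\tilde O(n^2k)$ samples.

*Proof.* The box is always valid, and after each round all entries meeting $S$ are known. This gives correctness. Step 1 uses $O(nk\ell^{C_0})$ pairs.

There are $O(\ell)$ rounds and their sets $S$ are deterministic, so Proposition 2 holds for all of them with probability $1-O(1/\ell)$. Consider a round that starts with $|S|=m$. By a Chernoff bound, with probability $1-O(1/k)$ each $i$ has $O(nk\ell^{C_1}/m)$ partners $j$ for which the bound in Proposition 2 is nonzero. At most $m$ alternatives are added, so the round exhausts $O(nk\ell^{C_1})$ pairs. ∎

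### 5.2 Comparison

**Corollary 2.** Let $n\le k$ and $0\le\varepsilon\le1/4$. With the best strategy and pruning rule, the number of samples needed to reach width at most $\varepsilon$ from a valid box, with probability at least $1-\delta$, is
$$\tilde\Theta\big(\min\{n^2k,\ k^2/\varepsilon^2\}\big).$$

*Proof.* For the upper bound, use the cheaper of Algorithm 1 and uniform sampling. For $n\ge\ell/c_0$, the lower bound is Proposition 1(b). For smaller $n$ it suffices to show that $k/4$ samples are needed. With fewer, half of the alternatives are never sampled. Each of them can be put first or last on all ballots, so the width is at least $3/4$. ∎

For $n\ge3\ell/c_0$ the results compare as follows.

| Pruning | Samples needed for width $\varepsilon$ |
|---|---|
| None | $\Theta(\min\{nk^2,\ k^2\ell/\varepsilon^2\})$ |
| Triangle, or any $r$-local rule with $r\le c_0n/\ell$ | $\Theta(\min\{nk^2,\ k^2\ell/\varepsilon^2\})$ |
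| Best possible, attained by the hull rule | $\tilde\Theta(\min\{n^2k,\ k^2/\varepsilon^2\})$ |

For fixed $\varepsilon>0$, polynomial savings are possible up to about $\sqrt k$ voters. For $\varepsilon\le1/\sqrt n$, the best possible saving is a factor $k/n$, up to logarithms.

## 6 Conclusion

On uniformly random profiles, pruning can replace the term $nk^2$ in the sample complexity of [8] by $n^2k$, and up to logarithmic factors it can do no more. Linear inequalities achieve this only if they involve about as many alternatives as there are voters. It remains open whether a polynomial-time pruning rule attains the same bound, and what the correct logarithmic factors are.

# Supplementary Material

## A Additional Material for Section 3

### A.1 Proof of Lemma 1

By Hoeffding's inequality, each entry is within $\beta$ of $1/2$ except with probability $2k^{-4}$.

Fix $i,j,Y$, let $d=|Y|$, and condition on the $x_a$ with $a\ne i,j$. Each possible score vector $z\in[0,1)^n$ for $i$ determines entries $q_{ia}(z)$ for $a\ne i,j$. Partition the cube according to the values $(q_{ia}(z))_{a\in Y}$, and according to whether all $q_{ia}(z)$ are within $\beta$ of $1/2$.

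There are at most $2(n+1)^d\le2k^{2d}$ cells. So the cell $Z$ containing $x_i$ has volume at least $k^{-3d-3}$, except with probability $2k^{-d-3}$.

The vector $x_j$ is independent of $Z$. The bounded differences inequality [13], applied to the Hamming distance $d_H$ from $Z$, gives
$$\mathrm{vol}(Z)\cdot\mathbb P\big(d_H(x_j,Z)\ge\eta n\big)\le e^{-\eta^2n/2}=k^{-8d-8}.$$
Hence, except with total probability $3k^{-d-3}$, some $z\in Z$ equals $x_j$ in at least $(1-\eta)n$ coordinates.

Move each of these coordinates slightly up or down. Almost surely $x_j^v$ differs from all other scores, so we stay in $Z$. The choices of direction realise every multiple of $1/n$ in $[\eta,1-\eta]$ as the entry for $(i,j)$. Replacing $x_i$ by the resulting vector gives $Q'$, where any ties are broken against $i$.

The failure probabilities sum to at most $\sum_d k^2(k^d/d!)\,3k^{-d-3}=O(1/k)$. ∎

### A.2 Proof of Proposition 1

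We may assume $\varepsilon\ge1/n$, since decreasing $\varepsilon$ further does not change the claimed bounds. Put $d=n/(400\ell)$. For $|Y|\le d-1$, Lemma 1 has $\eta\le1/5$. Throughout, $c_0$ is sufficiently small.

**(a)** Suppose fewer than $c_0nk/\ell$ pairs are sampled. Then at least half of the alternatives lie in at most $d-1$ sampled pairs. At least a $3/4-o(1)$ fraction of all pairs are unsampled and contain such an alternative $i$. Apply Lemma 1 with $Y$ the set of sampled partners of $i$. Each of these pairs keeps an interval of length at least $3/5-2/n\ge1/2$, so the width exceeds $1/4$.

**(b)** For each pair, fix in advance the random order in which the voters answer. Call a pair *unlucky* if, for some $t$, its mean after $t$ samples errs by more than $0.9\sqrt{\ell/t}$. By Hoeffding's inequality for sampling without replacement, this has probability at most $2nk^{-1.62}$. So with probability $1-o(1)$ there are at most $n\sqrt k$ unlucky pairs.

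Call a pair *frozen* if it is unlucky or has more than $n/1000$ samples. For an unfrozen pair with $t\ge1$ samples, $c_t\ge0.999\sqrt{\ell/t}$ and $\beta\le0.045\sqrt{\ell/t}$. Its interval therefore contains all values within
$$0.05\sqrt{\ell/t}\ \ge\ \beta \tag{1}$$
of $1/2$.

Suppose the run takes fewer samples than claimed. Then at most $1000c_0nk/\ell+n\sqrt k\le(d-1)k/4$ pairs are frozen. So at least half of the alternatives lie in at most $d-1$ frozen pairs. Also, at most one eighth of the pairs have more than
$$t_0=\min\{n/1000,\ \ell/(2500\varepsilon^2)\}$$
samples. Hence more than half of all pairs $\{i,j\}$ are unfrozen, have at most $t_0$ samples, and have an endpoint $i$ with at most $d-1$ frozen partners.

For such a pair, apply Lemma 1 with $Y$ the set of these partners. By (1), $Q'$ lies in the box whenever $|q-1/2|\le\min\{0.3,2.5\varepsilon\}$. So the pruned interval has length at least $\min\{0.6,5\varepsilon\}-2/n\ge2\varepsilon$, and the width exceeds $\varepsilon$.

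**(c)** Change only the pair $\{i,j\}$ in $Q$, to a multiple of $1/n$ in $[1/5,4/5]$. The result lies in $\mathcal M_r(k)$: for an $r$-set containing $i$ and $j$, apply Lemma 1 with $Y$ its other members.

If the run takes fewer samples than claimed, more than half of the pairs are not unlucky and have at most $t_0$ samples. As in (b), each of them keeps an interval of length at least $2\varepsilon$. ∎

## B Additional Material for Section 4

### B.1 Notation and Tools

Fix $i,j$, and let $T=S\cup\{i,j\}$ and $m=|T|$. The indices $a,b,c$ range over $T$. We write $\mathrm{avg}$ for an average, and $\lesssim$ for an inequality up to an absolute constant. Put
$$L=\ell^4,\qquad s_0=\lceil L^{210}\rceil,\qquad \nu=\frac m{3s_0},\qquad B=\lceil L^{414}\rceil,\qquad M=4B^2 .$$
The symbol $\zeta$ denotes any nonnegative quantity bounded by $\ell^C\sqrt{n/m}$, where $C$ is an absolute constant independent of $C_0$. We choose $C_0$ last, so every $\zeta$ below is smaller than any required fixed negative power of $\ell$. For example, $n/\nu\le\zeta$.

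We use three known results. Write $e(t)=e^{2\pi\mathrm i t}$.

**(T1) Symmetrisation and contraction [12].** For i.i.d. $X_a$, independent random signs $\epsilon_a$, a class of real functions $f$ and a 1-Lipschitz function $h$,
$$\mathbb E\sup_f\big|\mathrm{avg}_a\,h(f(X_a))-\mathbb Eh(f(X_1))\big|\le4\,\mathbb E\sup_f\big|\mathrm{avg}_a\,\epsilon_af(X_a)\big|.$$

**(T2) Pinelis' inequality [14].** Let $X$ be a sum of independent centred vectors in a Hilbert space, with norms at most $\sigma_a$ and $\sum\sigma_a^2\le\sigma^2$. Then $\mathbb P(\|X\|\ge t)\le2e^{-t^2/(2\sigma^2)}$. By integration and Jensen's inequality, $\mathbb E\exp(\alpha\|X\|^2/(4\sigma^2))\le3^\alpha$ for $0\le\alpha\le1$.

**(T3) The Lebedev–Milin inequality [4].** If $f(t)=2\,\mathrm{Re}\sum_{p=1}^B\alpha_pe(pt)$, then $\ln\int_0^1\exp(f)\le\sum_pp|\alpha_p|^2$.

For a ranking $\tau$ of $T$, let $y_a\in\{1/m,\dots,1\}$ be the position of $a$ from the bottom, divided by $m$. Put
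$$s_\tau(a,b)=\mathrm{sgn}(y_a-y_b),\qquad o_\tau(a,b,c)=s_\tau(a,b)+s_\tau(b,c)+s_\tau(c,a).$$
On distinct alternatives, $o_\tau=\pm1$ is the cyclic orientation. It is unchanged by a *rotation*, which moves a bottom segment of $\tau$ to the top. Let $\tau_v$ be the ballot of $v$ on $T$, and let $o_v=o_{\tau_v}$. A *$v$-arc* is a set of alternatives that are cyclically consecutive in $\tau_v$.

We distinguish three kinds of pairs:

- A pair $\{a,b\}$ is *$v$-close* if $\|x_a^v-x_b^v\|\le1/\nu$.
- It is *banned* if it is close for at least two voters, or if it is $\{i,j\}$.
- It is *$v$-free* if it is both banned and $v$-close.

A triple of distinct alternatives is *$v$-good* if it contains no $v$-free pair.

Let $\phi(t)=\min\{t^{-1/2},\sqrt\nu\}$. Define odd functions of period 1 by
$$\psi(t)=1-2t,\qquad g(t)=\phi(t)-\phi(1-t)\qquad(0<t<1).$$
From now on $f\in\{\psi,g\}$. Then $|f(t)|\le\phi(\|t\|)$, $\int_0^1\phi(\|t\|)\,dt\le3$ and $\int_0^1\phi(\|t\|)^2dt\lesssim\ell$.

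Let $\chi(t)=\mathbf 1[\|t\|>1/\nu]$, with mean $\bar\chi=1-2/\nu$. Abbreviate $f^v_{ab}=f(x_a^v-x_b^v)$, $\chi^v_{ab}=\chi(x_a^v-x_b^v)$ and $\phi^v_{ab}=\phi(\|x_a^v-x_b^v\|)$. Define
$$A_{ab}=A^f_{ab}=\sum_uf^u_{ab}\prod_{u'\ne u}\chi^{u'}_{ab}.$$
For a fixed voter $v$, the *noise* caused by the other voters is
$$N_{ab}=\chi^v_{ab}\big(A_{ab}-\bar\chi^{\,n-1}f^v_{ab}\big).$$
It is antisymmetric, vanishes on $v$-close pairs, and has mean zero given the scores of $v$. Write $N(U,V)=\sum_{a\in U,b\in V}N_{ab}$. Finally, let
$$\Phi_a=\big(e(px_a^u)/\sqrt p\big)_{u\le n,\,p\le B}\in\mathbb C^{nB}.$$

### B.2 Properties of a Random Profile

**Lemma 2.** With probability $1-O(k^{-3})$, the following hold for all voters $v$, all $v$-arcs $J$ and all $a,b$.

- **(R1)** Every circular interval of length $t\ge1/\nu$ contains between $tm/2$ and $2tm$ scores of $v$.
- **(R2)** If $|J|\ge s_0$, at most $|J|/8$ members of $J$ lie in a $v$-free pair.
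- **(R3)** $\sum_{a\in J}\phi(\|x_a^u-z\|)^2\lesssim\ell(|J|+\nu)$ for all $z$ and all $u\ne v$. For $J=T$ this also holds with $u=v$.
- **(R4)** $|A_{ab}|\lesssim\ell\sqrt\nu$, also if $A$ is formed from the voters $\{v\}\cup[u]$ only, for any $u$.
- **(R5)** $|\sum_bA_{ab}|\le\zeta m$ and $|\sum_bf^v_{ab}|\le\zeta m$.
- **(R6)** $|N(\{a\},J)|\lesssim\ell^2\sqrt{\nu|J|}$. If $|J|\le s_0$, then $\sum_{b\in J}|N_{ab}|\lesssim\ell^2\sqrt\nu$.
- **(R7)** $\|\sum_{a\in U}\Phi_a\|^2\lesssim\ell|U|(n+\ell|U|)$ for all $U\subseteq T$.
- **(R8)** $|N(U,V)|\lesssim\ell^{3/2}d\sqrt{|J|(\nu+d)}$ for all $U\subseteq J$ and $V\subseteq T$, where $d=|U|+|V|$.

By (R1), alternatives that are $d$ places apart in the cyclic order of $v$ satisfy
$$\|x_a^v-x_b^v\|\le3\max\{d,s_0\}/m. \tag{2}$$
Also, each alternative lies in $O(s_0)$ $v$-close pairs, and hence in at most $\zeta m$ banned pairs.

*Proof.* (R1) and (R3) are Chernoff bounds, with a union bound over a grid of spacing at most $1/(10\nu)$ for the endpoints and for $z$. Rounding $z$ to the grid changes $\phi$ by a bounded factor.

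For (R2), it suffices to prove the bound $s_0/16$ for arcs of size $s_0$. Condition on scores of $v$ that satisfy (R1). If the bound fails, the $O(s_0^2)$ $v$-close pairs meeting the arc contain a forest of $\lceil10\ell\rceil$ pairs, each close for another voter. Score differences modulo 1 along a forest are independent. The probability is thus at most $O(s_0^2n/\nu)^{\lceil10\ell\rceil}\le k^{-10}$.

The entry $A_{ab}$ equals zero, a single $f^u_{ab}$, or $\sum_uf^u_{ab}$. Bernstein's inequality gives $\mathbb P(|A_{ab}|>t\sqrt\nu)\lesssim e^{-t/2}$, even given the scores of $v$. This proves (R4).

Given $x_a$, the $A_{ab}$ with $b\ne a$ are independent and symmetric, with variance $O(n\ell)$. The same holds for the $f^v_{ab}$. Given $x_a$ and the scores of $v$, the $N_{ab}$ are independent and centred, with $\mathbb E|N_{ab}|\lesssim\sqrt{n\ell}\le\sqrt\nu/s_0$. After truncation at $O(\ell\sqrt\nu)$, the inequalities of Bernstein and Chernoff give (R5) and (R6).

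Applying (T2) to each voter gives $\mathbb E\exp(\|\sum_{a\in U}\Phi_a\|^2/(4\ell|U|))\le3^n$. A union bound over $U$ proves (R7).

For (R8), antisymmetry gives $N(U,V)=N(U\setminus V,V)+N(U\cap V,V\setminus U)$. So we may assume that $U$ and $V$ are disjoint and nonempty. Condition on the scores of $v$ and reveal the other voters in order. Revealing $u$ changes the conditional expectation of $N_{ab}$ by $h_{ab}(x_a^u-x_b^u)$, where
$$h_{ab}(t)=\chi^v_{ab}\,\bar\chi^{\,n'}\big[f(t)\,\Pi_{ab}+(\chi(t)-\bar\chi)A'_{ab}\big].$$
Here $n'$ counts the voters not yet revealed, $\Pi_{ab}$ is the product of $\chi_{ab}$ over the earlier voters including $v$, and $A'$ is formed from those earlier voters. Replace $h_{ab}$ by zero if $A'$ violates (R4). Then $h_{ab}$ is determined by the earlier voters, has mean zero, and satisfies $|h_{ab}(t)|\lesssim\ell\,\phi(\|t\|)$.

Put $H_b(z)=\sum_{a\in U}h_{ab}(x_a^u-z)$ and $1/\theta=C\ell^{3/2}\sqrt{|J|(\nu+d)}$ for a large constant $C$. Let $\mathcal G$ be the event that $\theta\|H_b\|_\infty\le1$ for all $b\in V$. By Cauchy–Schwarz, (R3) implies $\mathcal G$.

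Integrate first over the $x_b^u$ with $b\in V$, using $e^t\le1+t+t^2$ for $|t|\le1$. Then apply (T2) to $(H_b)_{b\in V}$, which is a sum of $|U|$ independent centred vectors with $\sigma^2\lesssim\ell^3|U||V|$. Given the earlier voters, this yields
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\Big(\pm\theta\sum_{b\in V}H_b(x_b^u)\Big)\Big]\le\mathbb E\exp\Big(\theta^2\sum_{b\in V}\|H_b\|_2^2\Big)\le3^{d/(\nu+d)}.$$
Multiply over the at most $n\le\nu$ voters. The probability that (R3) and (R4) hold while $|N(U,V)|>20d\ell/\theta$ is at most $2\cdot3^dk^{-20d}$. There are at most $nm^2(2m)^d$ choices of $(v,J,U,V)$ for each $d$, so (R8) follows. ∎

By a union bound, we may assume Lemma 2 for all $i,j$ at once. For the next lemma, define
$$\|D\|_\square=\max_{\alpha,\beta\in[-1,1]^T}m^{-2}\sum_{a,b}\alpha_a\beta_bD_{ab},\qquad \psi_B(t)=\sum_{p\le B}\frac{2\sin(2\pi pt)}{\pi p},$$
$$h_M(t)=\max_{0\le w\le M}(wt-w\ln w+w).$$
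Here $\psi_B$ is the truncated Fourier series of $\psi$. The function $h_M$ is $M$-Lipschitz and at most $\exp(t)$. Let $A^0$ be $A$ with the entries of $\{i,j\}$ set to zero.

**Lemma 3.** With probability $1-O(\ell^{-2})$, the following hold for all $i,j$.

- **(A1)** $\|A^g\|_\square\lesssim\ell^2$ and $\|A^\psi-\sum_u\psi_B^u\|_\square\lesssim\ell^2/B$.
- **(A2)** For $h\in\{|\cdot|,h_M\}$ and all $\theta\in\mathbb C^{nB}$, $t\in\mathbb R$ with $\|\theta\|,|t|\le4M^2$, the average $\mathrm{avg}_a\,h(\mathrm{Re}\langle\theta,\Phi_a\rangle+t)$ is within $\zeta$ of its expectation.
- **(A3)** For every unit vector $\omega\in\mathbb R^n$, we have $m^{-3}\sum_{a,b,c}|\sum_v\omega_vo_v(a,b,c)|\le2$. The triples without a banned pair contribute at least $1/20$ to the left-hand side.
- **(A4)** There are numbers $\kappa_f$, with $|\kappa_\psi-1/3|\le\zeta$, such that the vector $\big(m^{-3}\sum_{a,b,c}A^0_{ab}\,o_v(a,b,c)-\kappa_f\big)_{v\le n}$ has Euclidean norm at most $\zeta$.

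*Proof.* Deleting $i$ and $j$ changes each quantity by at most $\zeta$; for $A$ this uses (R4). So it suffices to bound expectations on $S$, which does not depend on $i,j$, and to apply Markov's inequality with a factor $\ell^2$.

For (A1), let $D_{ab}=\Theta(x_a-x_b)$ for an odd function $\Theta$ on the $n$-dimensional torus. We claim that
$$\mathbb E\|D\|_\square\lesssim\|\hat\Theta\|_\infty+\|\Theta\|_2/\sqrt m .$$
By averaging over balanced bipartitions, we may take $a$ and $b$ from disjoint halves, at the cost of a constant factor. We must then bound $\max_\alpha\mathrm{avg}_b|\mathrm{avg}_a\,\alpha_a\Theta(x_a-x_b)|$. By (T1), replacing the average over $b$ by an integral costs
$$4\,\mathrm{avg}_a\,\mathbb E\big|\mathrm{avg}_b\,\epsilon_b\Theta(x_a-x_b)\big|\lesssim\|\Theta\|_2/\sqrt m .$$
The result equals $\sup_{\|\beta\|_\infty\le1}\mathrm{avg}_a|(\Theta*\beta)(x_a)|$. A second use of (T1), at the same cost, leaves $\sup_\beta\|\Theta*\beta\|_1\le\|\hat\Theta\|_\infty$. This proves the claim.

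Both kernels in (A1) have $\|\Theta\|_2\lesssim\sqrt{n\ell}$. At a frequency with a single nonzero coordinate $p$, the kernel of $A^f$ has Fourier coefficient $\bar\chi^{\,n-1}\hat f(p)$. With $d\ge2$ nonzero coordinates, the coefficient has modulus at most $3d(2/\nu)^{d-1}\le\zeta$. So $\|\hat\Theta\|_\infty$ is $O(1)$ for the first kernel and $O(1/B)$ for the second.

(A2) follows from (T1), because $\|\Phi_a\|^2\le n\ell$.

For (A3), the orientation vectors $(o_v)_v$ of disjoint triples are independent and uniform on $\{\pm1\}^n$. The average over all distinct triples is an average of averages over maximal families of disjoint triples. Put $Z=\sum_v\omega_vo_v$. By (T1), the averages of $|Z|$ and $\min\{|Z|,1\}$ are within $\zeta$ of their means, uniformly in $\omega$. The first mean is at most 1. The second is at least $3/32$ by the Paley–Zygmund inequality. Only a fraction $\zeta$ of the triples contain a banned pair.

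For (A4), the term $A_{ab}o_v(a,b,c)$ depends only on score differences modulo 1. Two terms that share at most one alternative are therefore independent. So each coordinate has variance $O(n\ell/m^2)$, and all coordinates have the same mean. For $f=\psi$, a term with distinct indices has mean $\bar\chi^{\,n-1}\int\psi^2=\bar\chi^{\,n-1}/3$. ∎

The rest of the proof is deterministic and assumes Lemmas 2 and 3.

### B.3 The Certificate

Let $\bar A_a$ be the row means of $A^0$. By (R4) and (R5), they have modulus at most $\zeta$. The matrix $(\bar A_a-\bar A_b)$ has the same row sums as $A^0$. View it as a flow, and reroute the flow on each banned pair evenly over all two-step paths that avoid banned pairs. There are at least $m/2$ such paths.

This gives an antisymmetric matrix $P$ with the same row sums, with $|P_{ab}|\le\zeta$, and vanishing on banned pairs. So $\tilde A=A^0-P$ has zero row sums and vanishes on banned pairs. Define
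$$F_f(\tau)=m^{-2}\sum_{a,b}\tilde A_{ab}\,s_\tau(a,b).$$
Because the row sums vanish,
$$F_f(\tau)=m^{-3}\sum_{a,b,c}\tilde A_{ab}\,o_\tau(a,b,c)=m^{-2}\sum_{a,b}\tilde A_{ab}\,\psi(y_a-y_b). \tag{3}$$

Next we define a distance from a ballot. Fix $v$ and let $w^f_{abc}=f^v_{ab}+f^v_{bc}+f^v_{ca}$. Then $w^\psi=o_v$. If the three scores cut the circle into gaps $t_1\le t_2\le t_3$, then
$$o_v(a,b,c)\,w^g_{abc}=\sum_{h=1}^3\big(\phi(t_h)-\phi(1-t_h)\big)\ge\phi(t_1)-\sqrt2\ge\frac{\phi^v_{ab}}6\ge\frac16. \tag{4}$$
The first inequality uses $t_2\le1-t_3$, $t_3\le1-t_1$ and $1-t_2\ge1/2$. The second uses $\phi(t_1)\ge\max\{\sqrt3,\phi^v_{ab}\}$. Put
$$\mathcal E_v(\tau)=\frac2{3m^3}\sum|w^g_{abc}|,$$
where the sum runs over the ordered $v$-good triples with $o_\tau\ne o_v$. If $o_\tau$ and $o_v$ differ on a fraction $\alpha$ of all triples, then Cauchy–Schwarz and (R3) give
$$\mathcal E_v(\tau)\lesssim\sqrt{\ell\alpha}. \tag{5}$$

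### B.4 Rankings Close to a Ballot

**Lemma 4.** For all $v$ and $\tau$, with $\mathcal E=\mathcal E_v(\tau)$ and $\Gamma=L\mathcal E(L^{-105}+\mathcal E^{1/3})$,
$$F_\psi(\tau)-F_\psi(\tau_v)\le\Gamma,\qquad F_g(\tau)-F_g(\tau_v)\le\Gamma-\mathcal E .$$

*Proof.* **Step 1: separating the contribution of $v$.** Let $G_{ab}=\frac1m\sum_cw^f_{abc}$, summed over the $c$ that make the triple $v$-good. Then
$$m^{-2}\sum_{a,b}G_{ab}\,s_\tau(a,b)=\frac1{3m^3}\sum_{v\text{-good}}w^f_{abc}\,o_\tau(a,b,c).$$
In passing from $\tau_v$ to $\tau$, this does not increase for $f=\psi$. It decreases by exactly $\mathcal E$ for $f=g$.

On $v$-free pairs, $G$, $N$ and $\tilde A$ vanish. For any other pair, the definition of $G_{ab}$ omits only $O(s_0)$ values of $c$, so (R5) gives $|G_{ab}-f^v_{ab}|\le\zeta\phi^v_{ab}$. On $v$-close pairs that are not $v$-free, $A_{ab}=f^v_{ab}$.

If $\{i,j\}$ is not $v$-close, add $A^0-A$ to $N$. By (R4), this preserves (R6) and (R8). We obtain
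$$\tilde A=G+N+R,$$
where $|R_{ab}|\le\zeta\phi^v_{ab}$ and $R$ vanishes on $v$-free pairs.

By (R2), at least $7m/8$ alternatives $c$ lie in no $v$-free pair. By (4), for one of them the sum of $\phi^v_{ab}$ over the $v$-good triples $(a,b,c)$ with $o_\tau\ne o_v$ is $O(m^2\mathcal E)$. Rotate $\tau$ and $\tau_v$ so that this $c$ is at the bottom. Name the alternatives $1,\dots,m$ in the order of the rotated $\tau_v$.

Now $o_\tau(a,b,c)\ne o_v(a,b,c)$ exactly when $\{a,b\}$ is an inversion of $\tau$. Let $I$ be the set of inversions that are not $v$-free. Using (2),
$$\sum_{\{a,b\}\in I}\sqrt{\frac m{\max\{|a-b|,s_0\}}}\ \lesssim\sum_{\{a,b\}\in I}\phi^v_{ab}\ \lesssim\ m^2\mathcal E. \tag{6}$$
So $R$ contributes at most $\zeta\mathcal E$ to $F_f(\tau)-F_f(\tau_v)$. It remains to bound
$$\Delta=\sum_{a,b}N_{ab}\big(s_\tau(a,b)-\mathrm{sgn}(a-b)\big).$$

**Step 2: describing $\tau$ by displacements.** Initially all alternatives are active. Starting with $J=[m]$, process an interval $J$ by the first rule that applies.

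1. If $|J|\le s_0$, declare its active members *settled* and stop.
2. If fewer than half of its members are active, declare these *moved*, with $D_a=|J|$, and stop.
3. Otherwise, consider the active members that lie in no $v$-free pair and are not among the first or last $\lfloor|J|/8\rfloor$ members. By (R2), there are at least $|J|/8$. Choose as *pivot* one with the fewest inversions inside $J$. Declare the active members inverted with it moved, with $D_a=|J|$, and deactivate them. Process the intervals on both sides of the pivot.

Let $H=\sum_{a\text{ moved}}\sqrt{D_a}$. If $J$ contains $I_J$ pairs of $I$, rule 3 adds at most $16I_J/\sqrt{|J|}$ to $H$. Each new interval has length at most $7|J|/8$. So a pair $\{a,b\}\in I$ is charged $O(\max\{|a-b|,s_0\}^{-1/2})$ in total.

Rule 2 at most doubles $H$. Indeed, its intervals are disjoint, and in each of them more than half of the members already have $D_a\ge|J|$. Round each $D_a$ up to a power of two. By (6),
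$$H\lesssim m^{3/2}\mathcal E. \tag{7}$$

In $\tau$, every active member of $J$ lies between the pivots that bound $J$, with $0$ and $m+1$ serving as outer bounds. So $\tau$ is induced by real numbers $z_a\in(0,m+1)$ such that $z_a=a$ for pivots and all other $z_a$ are non-integers. Moved alternatives then satisfy $|z_a-a|\le D_a$.

Reset $z_a$ to $a$ for every settled $a$. This affects two kinds of pairs. Pairs inside an interval of rule 1 are $v$-close by (2), so they have $N_{ab}=0$. In addition, each moved alternative can change its order relative to the members of one such interval. By (R6), $\Delta$ changes by $O(\ell^2\sqrt\nu H)$.

**Step 3: summing the noise.** Write
$$\mathrm{sgn}(z_a-z_b)-\mathrm{sgn}(a-b)=[\mathrm{sgn}(z_a-b)-\mathrm{sgn}(a-b)]+[\mathrm{sgn}(a-z_b)-\mathrm{sgn}(a-b)]+X_{ab},$$
where
$$X_{ab}=\mathrm{sgn}(z_a-z_b)-\mathrm{sgn}(a-z_b)-\mathrm{sgn}(z_a-b)+\mathrm{sgn}(a-b).$$
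The first bracket vanishes unless $a$ is moved. For a moved $a$ and $b\ne a$, it is constant on an interval of at most $D_a$ values of $b$ and zero elsewhere. The second bracket is symmetric to the first. By (R6), the two brackets contribute $O(\ell^2\sqrt\nu H)$.

The term $X_{ab}$ vanishes unless both $a$ and $b$ are moved and one of $b,z_b$ is within $D_a$ of $a$. The product $N_{ab}X_{ab}$ is symmetric, so it suffices to bound its sums over $D_b=D_a$ and over $D_b>D_a$.

For each power of two $s$, cut $[m]$ into intervals $J$ of length $s$, the last possibly shorter. Among the moved alternatives, put
$$U_J=\{a\in J:D_a=s\},\qquad V_J=\{b:D_b\ge s,\text{ and }b\text{ or }z_b\text{ is within }s\text{ of }J\}.$$
Then $U_J\subseteq V_J$. Every $b\in V_J$ has $|b-\min J|\le3D_b$. This gives $H\gtrsim|V_J|^{3/2}$, that is, $|V_J|\lesssim H^{2/3}$.

Each of the four terms of $X_{ab}$ has the form $\pm\mathrm{sgn}(\alpha_a-\beta_b)$. Repeatedly halving the sorted list of distinct values $\alpha_a,\beta_b$ decomposes such a matrix into $O(\ell)$ layers. Each layer consists of constant rectangles with disjoint row sets and disjoint column sets. By (R8), each of the two sums, restricted to $U_J\times V_J$, is therefore
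$$O\Big(\ell^{5/2}\,|V_J|\sqrt{s(\nu+H^{2/3})}\Big).$$
Each $b$ lies in $O(1)$ sets $V_J$ for each $s\le D_b$. Summing over $J$ and $s$ gives
$$|\Delta|\lesssim\ell^{5/2}H\sqrt{\nu+H^{2/3}} .$$
By (7) and $\sqrt{\nu/m}\le L^{-105}$, we obtain $m^{-2}|\Delta|+\zeta\mathcal E\le\Gamma$ for large $k$. ∎

### B.5 Rankings Far from All Ballots

**Lemma 5.** There is an absolute constant $c_1>0$ such that every $\tau$ satisfies $|F_g(\tau)|\lesssim\ell^3$ and
$$F_\psi(\tau)\le\frac13+L^{-413}-c_1L^{-3}\min_v\mathcal E_v(\tau)^{24}.$$

*Proof.* **Step 1: Fourier expansion.** On multiples of $1/m$,
$$\psi(t)=\sum_{1\le r<m/2}2\beta_r\sin(2\pi rt),\qquad 0<\beta_r=\frac{\cot(\pi r/m)}m\le\frac1{\pi r}.$$
Hence $|m^{-2}\sum D_{ab}\psi(y_a-y_b)|\lesssim\ell\|D\|_\square$ for every matrix $D$. With (3) and (A1), this bounds $F_g$. It also lets us replace $\tilde A$ by $\sum_u\psi_B^u$ in the last expression of (3) for $F_\psi$, at a cost of $O(\ell^3/B)$.

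Put $\xi_r=\mathrm{avg}_a\,e(-ry_a)\Phi_a$ and $W_r=\|\xi_r\|^2$. The identity
$$\mathrm{avg}_{a,b}\,2\sin(2\pi p(x^u_a-x^u_b))\sin(2\pi r(y_a-y_b))=|\mathrm{avg}_a\,e(px^u_a-ry_a)|^2-|\mathrm{avg}_a\,e(px^u_a+ry_a)|^2$$
gives
$$F_\psi(\tau)\le\frac2{\pi^2}\sum_{1\le r<m/2}\frac{W_r}r+O(\ell^3/B). \tag{8}$$

For an integer $1\le K\le m/2$, let $s=\lfloor m/(2K)\rfloor$. Average $\|s^{-1}\sum_{a\in U}\Phi_a\|^2$ over the $m$ sets $U$ of $s$ cyclically consecutive alternatives of $\tau$. By Parseval's identity, the result is at least
$$\sum_{r=1}^KW_r\Big(\frac{\sin(\pi rs/m)}{s\sin(\pi r/m)}\Big)^2\ge\frac4{\pi^2}\sum_{r=1}^KW_r .$$
So (R7) gives $\sum_{r\le K}W_r\lesssim\ell^2+\ell Kn/m$. Summing over dyadic ranges shows that the terms with $r>B$ contribute $O(\ell^2/B)$ to (8).

**Step 2: an entropy bound.** Let $\Phi$ be a fresh random vector with the distribution of $\Phi_a$. Averaging (A2) with $h=|\cdot|$ over the phase of a unit vector $\theta$ gives
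$$\mathrm{avg}_a|\langle\theta,\Phi_a\rangle|\le\mathbb E|\langle\theta,\Phi\rangle|+\zeta\le1+\zeta. \tag{9}$$
In particular, $W_r\le2$ for all $r$.

Take weights $w_a\in[0,M]$ whose average is within $\zeta$ of 1, and let $\xi=\mathrm{avg}_a\,w_a\Phi_a$. By (9), $\|\xi\|\le2M$. By (T3) and the independence of the voters,
$$\mathbb E\exp\big(2\,\mathrm{Re}\langle\xi,\Phi\rangle-\|\xi\|^2\big)\le1 .$$
So (A2) with $h=h_M$ gives
$$\mathrm{avg}_a\Big[w_a\big(2\,\mathrm{Re}\langle\xi,\Phi_a\rangle-\|\xi\|^2\big)-w_a\ln w_a+w_a\Big]\le1+\zeta .$$
This rearranges to
$$\|\xi\|^2\le\mathrm{avg}_a\,w_a\ln w_a+\zeta. \tag{10}$$

Apply (10) with $w_a=K_\varrho(z-y_a)$, where $K_\varrho(z)=\sum_{r\in\mathbb Z}\varrho^{|r|}e(rz)$ is the Poisson kernel and $t=\varrho^2\le1-B^{-2}$. These weights lie in $[0,M]$. Their average is a Riemann sum within $2M/m$ of 1. Also $\xi=\sum_r\varrho^{|r|}e(rz)\xi_r$.

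The expansion $\ln K_\varrho(z)=\ln(1-\varrho^2)+2\sum_{r\ge1}\varrho^r\cos(2\pi rz)/r$ shows that $\int K_\varrho\ln K_\varrho=-\ln(1-t)$. Integrating (10) over $z$ therefore yields
$$\sum_{r\ge1}W_rt^r\le-\ln(1-t)+\zeta\qquad(0\le t\le1-B^{-2}). \tag{11}$$

Let $\gamma=\max\{1-W_1,1/B\}$, and integrate $\sum_rW_rt^{r-1}$ over $[0,1-B^{-2}]$. The integral is at least $(1-1/B)\sum_{r\le B}W_r/r$. For $t\ge\gamma/4$, bound the integrand by (11). For smaller $t$, bound it by
$$W_1+4t\le-\frac{\ln(1-t)}t-(1-W_1)+4t .$$
Since $\int_0^1-\ln(1-t)\,dt/t=\pi^2/6$, we obtain $\sum_{r\le B}W_r/r\le\pi^2/6-\gamma^2/8+O(1/B)$. With (8),
$$F_\psi(\tau)\le\frac13-\frac{\gamma^2}{4\pi^2}+L^{-413}. \tag{12}$$

**Step 3: near equality singles out a voter.** By (5) and (12), it suffices to find $v$ such that $o_\tau$ and $o_v$ differ on a fraction $O(\gamma^{1/6})$ of the triples. We may assume that $\gamma$ is smaller than a suitable constant.

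Let $\theta=\xi_1/\|\xi_1\|$ and $Z=\langle\theta,\Phi\rangle$. By (9), $\mathbb E|Z|\ge1-2\gamma$. On the other hand, $\mathbb E|Z|^2=\sum_{u,p}|\theta_{u,p}|^2/p\le1$. It follows that
$$\sum_u\sum_{p\ge2}|\theta_{u,p}|^2\le8\gamma,\qquad\mathbb E(|Z|-1)^2\le4\gamma .$$
So the part $Z_1$ of $Z$ with $p=1$ satisfies $\mathbb E(|Z_1|-1)^2\lesssim\gamma$. Its sixth moment is bounded by (T2). By Cauchy–Schwarz,
$$\sum_{u\ne u'}|\theta_{u,1}|^2|\theta_{u',1}|^2=\mathrm{Var}\,|Z_1|^2\le\mathbb E\Big[\big||Z_1|-1\big|\,(|Z_1|+1)^3\Big]\lesssim\sqrt\gamma .$$
Hence some $v$ has $|\theta_{v,1}|\ge1-O(\sqrt\gamma)$. This means $|\mathrm{avg}_a\,e(x_a^v-y_a)|\ge1-O(\sqrt\gamma)$. So for some shift $z$,
$$\mathrm{avg}_a\|x_a^v-y_a-z\|^2\lesssim\sqrt\gamma .$$

Let $t=\gamma^{1/6}\ge1/\nu$. A triple can change orientation only if one of its members has $\|x_a^v-y_a-z\|>t$, or two of its scores for $v$ are within $2t$ on the circle. By Markov's inequality and (R1), the fraction of such triples is $O(\sqrt\gamma/t^2+t)=O(\gamma^{1/6})$. ∎

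### B.6 Proof of Proposition 2

Let $\lambda=L^{-101}$ and $F=F_\psi+\lambda F_g$. For each $\tau$, choose a voter $v(\tau)$ minimising $\mathcal E_v(\tau)$, and call the minimum $\mathcal E=\mathcal E(\tau)$. We claim that
$$F(\tau)\le F(\tau_{v(\tau)})-\frac\lambda2\,\mathcal E(\tau). \tag{13}$$
By (A4) and $|P_{ab}|\le\zeta$, we have $F_\psi(\tau_v)\ge1/3-\zeta$ for all $v$. Consider the change from $\tau_{v(\tau)}$ to $\tau$ in three cases.

- If $\mathcal E\le L^{-310}$, then $\Gamma\le\lambda\mathcal E/4$, and Lemma 4 gives (13).
- If $L^{-310}\le\mathcal E\le L^{-4}$, then $\Gamma\le\mathcal E/4$. By Lemma 4, $\lambda F_g$ falls by at least $3\lambda\mathcal E/4$. By Lemma 5, $F_\psi$ rises by at most $L^{-412}\le\lambda\mathcal E/4$.
- If $\mathcal E\ge L^{-4}$, then $F_\psi$ falls by at least $c_1L^{-99}/2$ by Lemma 5. By Lemma 5 and (5), the change in $\lambda F_g$ and the term $\lambda\mathcal E/2$ together are at most $L^{-100}$.

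Now let $\mu$ be a distribution over rankings of $T$ that realises $Q'$ on $T$. Put $\omega_v=\mu(v(\tau)=v)-1/n$, so that $\sum_v\omega_v=0$.

A triple without a banned pair does not contain $\{i,j\}$, and it is good for every voter. On such a triple $\mathbb E_\mu o_\tau=\mathrm{avg}_v\,o_v$, and hence
$$\sum_v\omega_vo_v=\mathbb E_\mu\big(o_{v(\tau)}-o_\tau\big).$$
Sum absolute values over these triples. By (A3) and (4),
$$\|\omega\|\lesssim\mathbb E_\mu\mathcal E. \tag{14}$$

The function $F$ is linear in the comparisons other than $\{i,j\}$, so $\mathbb E_\mu F=\mathrm{avg}_vF(\tau_v)$. Taking expectations in (13) gives
$$\frac\lambda2\,\mathbb E_\mu\mathcal E\le\sum_v\omega_vF(\tau_v)\le\zeta\|\omega\|. \tag{15}$$
For the last inequality, write $\tilde A=A^0-P$ in the triple sum of (3). Then use (A4) for $A^0$ and the upper bound of (A3) for $P$.

For large enough $C_0$, (14) and (15) force $\mathbb E_\mu\mathcal E=0$ and $\omega=0$. So each voter $v$ is assigned mass exactly $1/n$. By (4), every ranking of positive mass assigned to $v$ orients all $v$-good triples as $v$ does.

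Choose $c\in S$ such that neither $\{i,c\}$ nor $\{j,c\}$ is banned. Since $Q'$ and $Q$ agree on these two pairs,
$$2(q'_{ij}-q_{ij})=\mathbb E_\mu\big[o_\tau(i,j,c)-o_{v(\tau)}(i,j,c)\big].$$
The integrand has modulus at most 2. On the support of $\mu$, it vanishes unless $\{i,j\}$ is $v(\tau)$-close. Hence $|q'_{ij}-q_{ij}|$ is at most the fraction of voters with $\|x_i^v-x_j^v\|\le1/\nu$. Since $1/\nu\le\ell^{841}/|S|$, the proposition holds with $C_1=841$. ∎
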